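# AUXILIARY FUNCTIONS THAT MAKE NEWTON'S METHOD CONVERGE FROM MOST POINTS OF A DISC FOR EVERY SOLVABLE HOLOMORPHIC EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-type methods derived by the decomposition technique contain a free auxiliary function $G$. We give an explicit family $G_T$, independent of the equation, that removes the need for a good initial guess. Let $F\not\equiv0$ be holomorphic in a disc centred at the origin, or in the plane, and suppose that $F$ has a zero there. In any compact subdisc, the starting points from which the method fails to converge to a zero have area $O(T^{-\gamma})$ as $T\to\infty$. Here $\gamma>0$ and the implied constant depend on $F$ and on the subdisc. The iteration is stationary and deterministic, uses only $F$ and $F'$, and converges quadratically at simple zeros. No condition is imposed on the growth of $F$, on its critical points or on the multiplicities of its zeros.

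*2020 Mathematics Subject Classification:* 65H05; 37F10; 30D05.

*Keywords:* Newton's method; auxiliary function; semi-global convergence; argument principle; parabolic implosion.

## 1 Introduction

We consider the computation of a solution of

$$F(z)=0, \tag{1.1}$$

where $F$ is holomorphic in a disc or in the plane. The decomposition technique [15] leads to the method

$$z_{n+1}=z_n-\frac{F(z_n)}{F'(z_n)+F(z_n)H(z_n)},\qquad H=\frac{G'}{G}, \tag{1.2}$$

which is Newton's method for the product of $F$ and an auxiliary function $G$. Its second and third iterates are the associated two-step and three-step methods. Argyros and George [1] asked how near to a solution these methods must be started, and obtained a radius of convergence for real $F$ with a Lipschitz derivative. Their estimates treat $H$ as a perturbation, so their radius can only decrease as the bound on $|H|$ grows. We ask instead whether $G$ can be chosen, without looking at $F$, so that the starting point need not be near a solution at all.

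The function $F(z)=(z-1)e^{-z}$ shows the difficulty. Newton's method fails on the half-plane $\operatorname{Re}z>2$, and no damping repairs this, because the Newton direction leads to infinity there. Nor do the usual functions $G(z)=e^{-\alpha z}$ give a remedy that is independent of $F$; see Section 3.

We take $G(z)=(z-\beta)^{iT}$ with a large real $T$. Only the single-valued function $H(z)=iT/(z-\beta)$ enters (1.2), which becomes

$$z_{n+1}=z_n-\frac{(z_n-\beta)F(z_n)}{(z_n-\beta)F'(z_n)+iT\,F(z_n)}. \tag{1.3}$$

Away from the zeros, the iterates circle around $\beta$ in small steps. By the argument principle, a revolution enclosing $\nu$ zeros changes $\log|z-\beta|$ by about $(\pi-2\pi\nu)/T$. Thus the orbit moves outwards when it encloses no zero and inwards otherwise, however $|F|$ behaves. Near a zero the dynamics is chaotic, and a pole of the iteration function can throw the orbit arbitrarily far. Most of the proof consists of showing that nearly all orbits are captured nevertheless.

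Theorem 2.1 bounds the area of the exceptional set and the number of steps when the zeros have distinct positive distances from $\beta$. Theorem 2.9 removes this restriction by the choice $\beta=T^{-1/5}+iT^{-2/5}$. For every $F\not\equiv0$ that is holomorphic in a disc about the origin and has a zero there, the exceptional area in each compact subdisc then tends to $0$ as $T\to\infty$. Theorem 2.10 obtains the same conclusion with zero-free entire auxiliary functions.

These results have limits. They require holomorphy, which [1] does not. The necessary size of $T$ depends on $F$, the global phase takes at least of the order of $T^2$ steps, and no single meromorphic $H$ makes the exceptional set null for all $F$.

Most earlier global results concern polynomials. McMullen [11] proved that no rational iteration in one variable is generally convergent in degree at least four. Positive results use complex conjugation and higher derivatives [9, 17], random relaxation [18], or a relaxation parameter tending to zero [12]; see [14] for recent work and references. The last approach is the closest in spirit to ours, but it converges only linearly and fails for the example above. For transcendental functions, Newton's method may have immediate basins of finite area [8], and the convergence theory in [7] allows the iterates to tend to infinity. König's methods acquire large basins as their order grows [4], at the price of ever higher derivatives. The argument principle is the basis of quadrature methods such as [5]. We know of no earlier family of stationary one-point iterations, using only $F$ and $F'$, for which the conclusion of Theorem 2.9 has been proved.

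Our description of the passage near a zero follows the theory of parabolic implosion of Douady, Lavaurs and Shishikura [6, 16]. Applying distortion and modulus inequalities to Fatou coordinates is also a known idea [2, 3].

Section 2 contains the convergence analysis and Section 3 contains examples.

## 2 Semi-global convergence analysis

We first take $\beta=0$. Let $\Lambda\ge2$ and $0<\sigma\le1/\Lambda$. Let $F$ be holomorphic in $|z|<1+1/\Lambda$, with distinct zeros $r_1,\dots,r_d$ ($d\ge1$) of multiplicities $m_1,\dots,m_d$. Suppose that

$$\frac{F'(z)}{F(z)}=\sum_{k=1}^d\frac{m_k}{z-r_k}+h(z),\qquad |h|\le\Lambda,\qquad \sum_k m_k\le\Lambda, \tag{2.1}$$

$$|r_k|\le1-1/\Lambda,\qquad |r_j-r_k|\ge1/\Lambda\quad(j\ne k), \tag{2.2}$$

$$|r_1|\ge\sigma,\qquad |r_{k+1}|\ge e^{\sigma}|r_k|. \tag{2.3}$$

Put $\tau=\sigma T$, $U=zF'/F$ and $V=iT+U$. Method (1.3) is the iteration of

$$N(z)=z\,(1-1/V(z)).$$

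**THEOREM 2.1.** *There is a constant $C$, depending only on $\Lambda$, such that the following holds whenever (2.1)–(2.3) are satisfied, $\tau\ge C$ and $L\ge1$.*

*(i) Outside a subset of the unit disc of area at most*

$$C\,(L^{-1}+\tau^{-2})^{2^{1-d}},$$

*every $z_0$ in the unit disc generates a well-defined sequence that remains in $|z|\le1+1/(2\Lambda)$ and converges to a zero $r_k$. For $n\ge CT^2(L+\log(1/\sigma))$, the errors $e_n=T|\log(z_n/r_k)|$ satisfy*

$$e_n\le\Lambda,\qquad e_{n+1}\le(1-1/C)e_n,\qquad\text{and}\qquad e_{n+1}\le Ce_n^2\ \text{ if } m_k=1.$$

*(ii) Each zero $r_k$ attracts a subset of the unit disc of area at least $\sigma|r_k|^2/C$.*

The proof requires six lemmas. Positive constants $c,C$ and implied constants depend only on $\Lambda$ unless stated otherwise. We always assume that $\tau$, and hence $T$, is large. The symbol $o(1)$ refers to $\tau\to\infty$, uniformly in $F$ and $\sigma$.

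We begin with the map that describes $N$ near a zero of multiplicity $m$:

$$f(w)=w+\frac{w}{w-m}=m+1+\xi+\frac m\xi,\qquad \xi=w-m.$$

Its critical points are $m\pm\sqrt m$, with values $(\sqrt m\pm1)^2$. We have $|f(w)/w|<1$ for $\operatorname{Re}w<m-\frac12$, and

$$\operatorname{Im}f(w)=(1-m/|\xi|^2)\operatorname{Im}w. \tag{2.4}$$

Call $w$ *exterior* if $|\xi|>\sqrt m$. The map $f$ sends the exterior region conformally onto the complement of $[(\sqrt m-1)^2,(\sqrt m+1)^2]$. Let $g$ be its inverse.

Since $f(w)=w+1+m/w+O(w^{-2})$, there are Fatou coordinates [13, §10], [16]. These are univalent functions $\Phi_\pm$ on the sectors $|\arg(\pm w-a)|<2\pi/3$, with $a$ large, such that

$$\Phi_+\circ f=\Phi_++1,\qquad \Phi_-\circ g=\Phi_--1,\qquad \Phi_\pm(w)-w+m\log(\pm w)\to0\quad(w\to\infty). \tag{2.5}$$

A two-sided $f$-orbit $(w_n)$ is *incoming* if $w_{n-1}=g(w_n)$ for all very negative $n$ and $w_n\to\infty$ as $n\to-\infty$. Such orbits are parametrized by the label $\Phi_-(w_n)-n\in\mathbb C$, for $n$ very negative. The imaginary part of the label is $y_-=\lim_{n\to-\infty}\operatorname{Im}w_n$.

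An incoming orbit is *passing* if all its points are exterior and $w_n\to\infty$ as $n\to+\infty$. In that case $y_+=\lim_{n\to+\infty}\operatorname{Im}w_n$ equals $\operatorname{Im}\Phi_+(w_n)$ for large $n$. Set

$$K^0=\{|w-m|\le\sqrt m,\ |w|\ge m-\tfrac12\}.$$

**LEMMA 2.2.** *There is $\kappa\in(0,1]$ such that the following holds for all $m\le\Lambda$.*

*(a) An incoming orbit with $|y_-|\le\pi(m-1)+\kappa$ tends to $0$ without meeting $K^0$.*

*(b) An incoming orbit with $|y_-|\ge\pi m+\frac14$ is passing.*

*(c) For a passing orbit, $y_-$ and $y_+$ are nonzero and have the same sign, and*

$$\pi(m-1)+\kappa\le|y_-|-|y_+|\le\pi m+\tfrac14 .$$

**Proof.** The map $g$ sends $S=\mathbb C\setminus[0,\infty)$ into itself. It preserves the upper half-plane $\mathbb H$, the lower half-plane and the negative axis. On that axis $g^j\to\infty$, so the Schwarz–Pick lemma gives $g^j\to\infty$ locally uniformly in $S$. Hence the formula $\Phi_-=\Phi_-\circ g^j+j$ extends $\Phi_-$ univalently to $S$. The extension preserves the sign of the imaginary part and maps the negative axis onto $\mathbb R$. By symmetry we may assume $y_-\ge0$.

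(a) Orbits with $y_-=0$ run along the negative axis to $0$. The disc $|w|<\frac14$ is invariant, is attracted to $0$ and misses $K^0$. For $m=1$, the assertion therefore follows from the compactness of $\mathbb R/\mathbb Z$.

Let $m\ge2$ and $\lambda=1-1/m$. Let $\chi$ be the local linearizing map at the exterior fixed point $0$, so that $f(\chi(u))=\chi(\lambda u)$, $\chi(0)=0$ and $\chi'(0)=1$. For $u\in S$ and large $n$, put

$$E_0(u)=\Phi_-(\chi(\lambda^nu))-n .$$

Then $E_0$ is univalent, preserves the sign of the imaginary part, and satisfies $E_0(\lambda u)=E_0(u)+1$. Its values are labels of orbits that tend to $0$ through exterior points.

The set $\exp(2\pi iE_0(\mathbb H))$ is an annulus that omits $0$ and has the unit circle as its outer boundary. Its modulus is

$$\frac{\pi}{\log(1/\lambda)}\ge\pi\sqrt{m(m-1)}>\pi(m-1)+\tfrac54 .$$

By Grötzsch's inequality [10, Ch. II], an annulus in the unit disc that separates $0$ and $q$ from the unit circle has modulus at most $(2\pi)^{-1}\log(4/|q|)$. Since $(\log4)/(2\pi)<\frac14$, every label with $0<y_-\le\pi(m-1)+1$ is a value of $E_0$.

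(b), (c) By (2.4), passing orbits in $\mathbb H$ correspond to the outgoing labels $\varphi=\Phi_+(w_n)-n\in\mathbb H$. The incoming label of such an orbit is

$$E(\varphi)=\Phi_-(\Phi_+^{-1}(\varphi+n))-n\qquad(n\text{ large}).$$

The map $E:\mathbb H\to\mathbb H$ is univalent and commutes with translation by $1$. By (2.5), $E(\varphi)-\varphi\to i\pi m$ as $\operatorname{Im}\varphi\to\infty$. Hence $e(e^{2\pi i\varphi})=e^{2\pi iE(\varphi)}$ defines a univalent function in the unit disc, with $e(0)=0$ and $e'(0)=e^{-2\pi^2m}$.

Koebe's one-quarter theorem gives (b). Koebe's bound $|e(q)|\ge|e'(0)q|/4$ gives the upper estimate in (c). By (a), we have $|e|\le e^{-2\pi(\pi(m-1)+\kappa)}$, so the Schwarz lemma gives the lower estimate. □

For $0<s\le\frac18$, define the simply connected crescent

$$\Omega(s)=\{|w-m|<\sqrt m+s,\ |w|>m-\tfrac12-s\}.$$

Fix $0<t\le1/(40\Lambda)$ so small that, for all $m\le\Lambda$, the closure of $\Omega(5t)$ misses the following orbits:

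- the orbits in Lemma 2.2(a);
- the passing orbits with $|y_+|\ge\kappa/4$;
- the forward orbits of the two critical values.

To see that this is possible, note that passing orbits with $|y_+|>\sqrt m+1$ stay away from $K^0$ by (2.4). The remaining orbits have labels in a compact set modulo $1$. Each misses $K^0$, and outside a finite range of times it lies in a far left half-plane, in a far right half-plane or in $|w|<\frac14$. The same then holds for nearby orbits. Finally, the critical values move monotonically along the real axis to $0$ and to $+\infty$.

We now return to $N$. Write $\zeta=\log z$, and for each zero introduce the coordinate

$$w_k=-iT\log(z/r_k),\qquad |\operatorname{Re}w_k|\le\pi T.$$

We call $y_k=\operatorname{Im}w_k=T\log|r_k/z|$ the *height*. Let $\mu$ denote area in these coordinates, so that $d\mu$ is $T^2|z|^{-2}$ times Euclidean area. Define

$$B_k=\{|w_k|\le m_k-\tfrac12-t\},\qquad K_k=\{|w_k-m_k|\le\sqrt{m_k}+t\}\setminus B_k,\qquad Z_k=B_k\cup K_k .$$

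We call $B_k$ the *trap* and $Z_k$ the *core* of $r_k$. A point with $0<|z|\le1+1/(2\Lambda)$ is *regular* if it lies in no core. An orbit segment $z_0,\dots,z_n$ is *regular* if $z_0,\dots,z_{n-1}$ are regular.

When no zero is specified, $w$ and $m$ refer to the zero for which $|w_k|$ is least, and $\omega=\min(|w|,T)$. The symbol $\Delta$ denotes the increment in one step, along the straight segment in the $\zeta$-plane.

**LEMMA 2.3.** *(a) On $Z_k$ the map $N$ is at most two-to-one. It has exactly two critical points there, at $w_k=m_k\pm\sqrt{m_k}+o(1)$. On $B_k$ we have $|w_k\circ N|\le(1-c)|w_k|$, and also $|w_k\circ N|\le C|w_k|^2$ if $m_k=1$.*

*(b) On the regular set, $N$ is injective and has no critical points, and*

$$\Delta w=\frac w{w-m}+O(1/T),\qquad \operatorname{Re}\Delta w\ge c,\qquad|\Delta w|\le C. \tag{2.6}$$

*(c) At regular points, with $\zeta'=\log N(z)$,*

$$T\,\Delta\log|z|+\Delta\arg F-\tfrac12\Delta\arg z=O(\omega^{-2}), \tag{2.7}$$

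$$\log|d\zeta'/d\zeta|=-\Delta\operatorname{Re}\frac{U}{iT}+O(\omega^{-3}). \tag{2.8}$$

**Proof.** Conditions (2.1) and (2.2) give

$$\frac V{iT}=\frac{w-m}{w}+O(1/T),\qquad U_\zeta=\frac{mT^2}{w^2}+O(1),\qquad U_{\zeta\zeta}=O(T^3\omega^{-3}). \tag{2.9}$$

Moreover,

$$\Delta\zeta=\log(1-1/V),\qquad \frac{d\zeta'}{d\zeta}=1+\frac{U_\zeta}{V(V-1)}. \tag{2.10}$$

In the affine coordinate $-iT(z/r_k-1)=w_k+O(w_k^2/T)$, the map $N$ therefore converges to $f$ locally uniformly in the spherical metric. Hurwitz's theorem gives the first two assertions of (a). The bound $|f(w)/w|<1$ on the trap gives the contraction. When $m_k=1$ we have $N'(r_k)=0$, and the Schwarz lemma gives the quadratic estimate.

At a regular point, $|w|^2+|\xi|^2-m^2\ge\frac14-2mt\ge\frac15$. Hence

$$\operatorname{Re}\frac w\xi=\frac{|w|^2+|\xi|^2-m^2}{2|\xi|^2}$$

is positive. It tends to $1$ at infinity, so it is bounded below. Together with (2.9) and (2.10), this proves (2.6). We also have $d\zeta'/d\zeta=1-m/\xi^2+O(1/T)$, which is bounded away from zero.

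Two regular points with the same image are at bounded $w$-distance. If $\omega$ is large they coincide, because the derivative is close to $1$ between them. If $\omega$ is bounded they coincide as well, because the difference quotient converges to $1-m/(\xi_1\xi_2)$, which is bounded away from zero. This proves (b).

For bounded $\omega$, all terms in (c) are bounded. For large $\omega$, we have

$$(V-\tfrac12)\Delta\zeta=-1+O(T^{-2}),\qquad \Delta\log F=U\Delta\zeta+O(\omega^{-2}).$$

Taking imaginary parts gives (2.7). Similarly,

$$\log(d\zeta'/d\zeta)=-U_\zeta/T^2+O(\omega^{-3}),\qquad \Delta U/(iT)=U_\zeta/T^2+O(\omega^{-3}),$$

which gives (2.8). □

By (2.6), $\arg z$ increases along a regular segment, and one revolution takes between $cT$ and $CT$ steps. For a fixed zero and a large number $R$, define the *gates*

$$\Gamma_\pm=\{R\le\pm\operatorname{Re}w_k\le R+2\}.$$

Steps near them are shorter than $2$, so a regular orbit of bounded height cannot skip a gate. Put

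$$s_k=\pi\big(2(m_1+\dots+m_{k-1})+m_k-1\big).$$

**LEMMA 2.4.** *(a) Along a regular segment of at most two revolutions, the heights change by at most a constant $C_0$.*

*(b) Let $M$ be large and fixed. Suppose that $|y_k|\ge M$ for all $k$ throughout one regular revolution, which encloses $\nu$ zeros counted with multiplicity. Then $T\log|z|$ changes by $\pi-2\pi\nu+O(1/M)$.*

*For the remaining assertions, fix $k$, $M\ge1$ and $\varepsilon>0$. Take $R$ sufficiently large, and then $\tau$ sufficiently large.*

*(c) An orbit starting in $\Gamma_+$ at a height $y$ with $|y|\le M$ remains regular until it reaches $\Gamma_-$. Its height there is within $\varepsilon$ of $y+s_k$.*

*(d) Suppose that a regular segment runs from $\Gamma_-$, at a height of modulus at most $M$, to the next crossing of $\Gamma_+$. Then its initial and final heights are within $\varepsilon$ of the numbers $y_-$ and $y_+$ of a passing $f$-orbit.*

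**Proof.** By (2.6), $\sum\omega^{-2}\le C$ over two revolutions. If $\omega\ge M$ throughout, the sum is at most $C/M$. We also use the identity

$$z-r_k=2i\sqrt{r_kz}\,\sin\frac{w_k}{2T}, \tag{2.11}$$

with $w_k$ continued along the path. The real part of the sine changes sign only when $\operatorname{Re}w_k$ crosses a multiple of $2\pi T$. As $\operatorname{Re}w_k$ is increasing, the net change of $\arg F$ over two revolutions is bounded. Summing (2.7) proves (a).

For (b), close the path by a segment of $\zeta$-length $O(1/T)$. This segment contributes $O(1/M)$ to the change of $\arg F$. Now apply the argument principle and sum (2.7).

In (c), part (a) keeps the orbit at $w$-distance at least $\tau/2$ from the other zeros. So the orbit remains regular, and the errors in (2.7) sum to $O(1/R)$. Closing the path shows that the argument of $F/(z-r_k)^{m_k}$ changes by $2\pi(m_1+\dots+m_{k-1})+o(1)$. The sine in (2.11) has positive real part along the path, and its argument is $O(M/R)$ at both ends. Hence $\arg(z-r_k)$ changes by $\pi+O(M/R)+o(1)$. Finally, $\arg z$ changes by $2\pi+o(1)$. Summing (2.7) proves (c).

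The segment in (d) has at most $CR$ steps. By (2.6), it stays within $o(1)$ of the $f$-orbit with the same initial point. That orbit, continued backwards by $g$, is therefore passing. By (2.4), its height changes by $O(M/R)$ before $\Gamma_-$ and after $\Gamma_+$. □

Define $D(z)=\big|\log|z/r_1|\big|$.

**LEMMA 2.5.** *Every regular segment $z_0,\dots,z_n$ satisfies*

$$\big|\log|z_n/z_0|\big|\le C(1/T+n/T^2), \tag{2.12}$$

$$D(z_n)\le D(z_0)-cn/T^2+C/T. \tag{2.13}$$

*It visits each unit square of the $w$-coordinates at most $C$ times. If $n\le T^3$, then*

$$1/C\le|d\zeta_n/d\zeta_0|\le C. \tag{2.14}$$

**Proof.** Estimate (2.12) follows from Lemma 2.4(a).

Consider a regular revolution from $\Gamma_-$ to $\Gamma_-$, with bounded initial height $y$ and final height $y'$. Apply Lemma 2.4(c),(d) with $\varepsilon=\kappa/10$, together with Lemma 2.2(c). If $k\ge2$, then $s_k\ge\pi(m_k+1)$, and so

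$$y'\ge y+2. \tag{2.15}$$

If $k=1$, then $s_1=\pi(m_1-1)$, and $|y_+|\le|y_--s_1|-\kappa$ for either sign of $y_-$. Thus

$$|y'-s_1|\le|y-s_1|-\kappa/2. \tag{2.16}$$

Fix $M_0$ so large that every revolution in Lemma 2.4(b), with $M=M_0$, decreases $TD$ by at least $3$. Consider a block of $p$ regular revolutions. Either $|y_k|\ge M_0$ throughout the block for all $k$, or $|y_k|\le M_0+pC_0$ throughout the block for one $k$. In the second case, (2.15) or (2.16) applies to all but a bounded number of revolutions. In both cases $TD$ decreases by at least $p\kappa/2-C$, with $C$ independent of $p$. Fix $p$ so that this is at least $1$. Dividing the segment into such blocks proves (2.13).

By (2.13), all visits to a unit square occur within $CT$ steps, hence within $C$ revolutions. By (2.6), there are at most $C$ visits in each revolution. Consequently $\sum\omega^{-3}\le C+nT^{-3}$. The first term on the right of (2.8) telescopes, and $U/T$ is bounded at regular points and at their images. This proves (2.14). □

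**LEMMA 2.6.** *The forward orbit of the image of either critical point in $Z_k$ does not meet $\{w_k\in\Omega(4t)\}$ as long as it stays in $A_k'=\{|y_k|<\tau/4\}$.*

**Proof.** Write $m=m_k$. One critical value has $|w_k|\le m-1+o(1)$, and the modulus decreases along its orbit.

The orbit of the other follows the real $f$-orbit of $(\sqrt m+1)^2$ to $\Gamma_+$, which it reaches at height $o(1)$. By Lemma 2.4(c), it then reaches $\Gamma_-$ at a height arbitrarily close to $s_k$.

If $k=1$, it next follows an orbit from Lemma 2.2(a), for a bounded number of steps, into $|w_1|<\frac14$. It avoids $\Omega(4t)$ by the choice of $t$.

If $k\ge2$, its height at $\Gamma_-$ exceeds $\pi m+2$. By Lemma 2.2(b),(c), it follows a passing orbit with $y_+\ge1$. Such an orbit avoids the closure of $\Omega(5t)$ and the disc $|w|<m-\frac12$. The true orbit is therefore regular and avoids $\Omega(4t)$. By (2.15), this argument can be repeated until the height exceeds any fixed $M$. Afterwards, (2.13) keeps the height above $M-C$ while the orbit is in $A_k'$. It remains to choose $M$ large. □

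The next lemma is the central estimate. It bounds the total time that orbits spend in a subset of the chaotic region by the area of that subset.

**LEMMA 2.7.** *There is $\eta\in(0,\frac18]$, depending only on $\Lambda$, with the following property. Put $A_k=\{|y_k|\le\eta\tau\}$. For every measurable $Y\subset K_k$,*

$$\sum_{n\ge0}\mu\{z_0\in K_k:\ z_0,\dots,z_n\in A_k,\ z_n\in Y\}\le C\mu(Y). \tag{2.17}$$

**Proof.** We drop the index $k$ and identify points near the core with their $w$-coordinates. Choose a closed disc $Q\subset B\cap\Omega(2t)$ of small fixed radius. By the contraction on $B$, every orbit visits $Q$ at most once.

A *chain* is an orbit segment $z_0,\dots,z_n$ in $A$ with $z_0,z_n\in K$. Its *order* is the number of $j\in[1,n]$ with $z_j\in K$. Its points outside $K$ are regular, because $B$ is invariant. A *branch* of the chain is a holomorphic map $\psi$ with $N^n\circ\psi=\mathrm{id}$ and $\psi(z_n)=z_0$. Branches on the crescents are univalent and omit the fixed point $w=0$.

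*Step 1. For fixed $p$ and large $\tau$, every chain of order at most $p$ has a branch on $\Omega(3t)$.*

Let $A''=\{|y|\le\tau/3\}$. By (2.6), $N(\partial A'')$ misses $A'$. Hence $N:A''\cap N^{-1}(A')\to A'$ is proper.

Start with $\psi_n=\mathrm{id}$ on $\Omega(4t)$, and pull back along the chain. Suppose that $\psi_n,\dots,\psi_j$ have been defined on $\Omega(s)$, with values in $A'$. Let $l\ge j$ be the first index with $z_l\in K$, and suppose also that $|w\circ\psi_l|\le C(p)$.

By Lemma 2.6, the image of $\psi_j$ contains no critical value of the proper map above. Since $\Omega(s)$ is simply connected, $\psi_j$ lifts to a map $\psi_{j-1}:\Omega(s)\to A''$ through $z_{j-1}$.

The segment $z_j,\dots,z_l$ is regular and lies in $A$, so (2.13) gives $l-j\le CT(\eta\tau+1)$. Follow any point of $\psi_{j-1}(\Omega(s))$ until it enters the core or until time $l$, whichever comes first. This is a regular segment whose final height has modulus at most $C(p)$. By (2.12),

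$$|y\circ\psi_{j-1}|\le C(p)+C+C_1\eta\tau ,$$

where $C_1$ depends only on $\Lambda$. Fix $\eta\le\min(\frac18,\frac1{8C_1})$. Then $\psi_{j-1}$ takes values in $A'$ for large $\tau$.

If $z_{j-1}\in K$, replace $s$ by $s-t/p$. The function $w\circ\psi_{j-1}$, with a continuous choice of logarithm, is univalent, omits $0$ and maps a point of $K$ into $K$. By Koebe's theorems it is bounded by $C(p)$ on the smaller crescent. This restores the induction hypothesis. There are at most $p$ such replacements, so Step 1 follows.

*Step 2. Every chain has a branch on $\Omega(2t)$ with values in $|w|\le C$.*

For the branches of Step 1, Koebe's theorems give

$$|\psi(u)|\le C,\qquad|\psi'(u)|\le C,\qquad|\psi'(u)|\le C|\psi'(u')|\qquad(u,u'\in\Omega(2t)), \tag{2.18}$$

with $C$ independent of $p$.

Take a chain of order $p$. Its initial subchains of orders $1,\dots,p$ have branches $\psi^{(1)},\dots,\psi^{(p)}$. The sets $\psi^{(i)}(Q)$ are disjoint, since their points visit $Q$ at different times. By (2.18), some $\psi^{(i)}$ has derivative $O(p^{-1/2})$. Apply the chain rule at the base point, using (2.18) for the rest of the chain. It follows that $\psi^{(p)}$ has derivative $O(p^{-1/2})$ on $\Omega(2t)$.

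Now fix $p$ so large that $\psi^{(p)}(\Omega(2t))$ has diameter less than $t$. This set meets $K$, so it lies in $\Omega(2t)$. An arbitrary chain consists of a chain of order at most $p$ followed by chains of order $p$. Composing their branches proves Step 2.

*Step 3.* Distinct branches of the same iterate have disjoint images, since right inverses that agree at a point coincide. Therefore the sets $\psi(Q)$, taken over all distinct branches of all chains, are disjoint. They lie in $|w|\le C$. Koebe's distortion theorem on the compact subset $\overline K\cup Q$ of $\Omega(2t)$ gives

$$\mu(\psi(Y))\le C\mu(Y)\,\mu(\psi(Q)).$$

Summing over $\psi$ proves (2.17). □

**Proof of Theorem 2.1.** (i) An orbit starting in $1/T\le|z_0|\le1$ stays in $|z|\le1+C/T$ until it enters a core. This follows from (2.13), applied from its last time in the unit disc. Again by (2.13), it enters a core after at most $CT^2(1+D(z_0))\le T^3$ steps.

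For $X\subset\bigcup_kZ_k$, let $W(X)$ be the set of these starting points whose first core point lies in $X$. By injectivity on the regular set, all starting points that lead to a given $u\in X$ lie on one regular segment. Such a segment visits each unit square at most $C$ times. So the sums of $|z|^2/T^2$ and of $(1+|w_k|)^{-4}$ along it are bounded. Changing variables by (2.14) and summing over the entrance time, we obtain

$$\operatorname{area}W(X)\le C\mu(X),\qquad\int_{W(X)}(1+|w_k|)^{-4}\,d\mu\le C\mu(X). \tag{2.19}$$

We need two estimates for a step that starts in $K_k$. Call $z\in K_k$ *thrown* unless $|y_k(N(z))|\le\eta\tau/2$. At a thrown point, (2.10) gives $|V|\le C/\sigma$. Then (2.9) gives $|w_k-m_k|\le C/\tau$. Hence

$$\mu\{z\in K_k:\ z\text{ is thrown}\}\le C\tau^{-2}. \tag{2.20}$$

Next let $z\in K_k$ and $N(z)\in A_k$, and write $w'=w_k(N(z))$. If $z$ is at $w$-distance at least $\delta$ from the critical points, then

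$$|dw'/dw|\ge c\,\delta\,(1+|w'|)^2 .$$

Away from $w=m_k$, this follows from the convergence to $f$. In a small fixed neighbourhood of $m_k$, (2.9) and (2.10) give $|dw'/dw|\ge cT^2/(|V|+1)^2$ and $1+|w'|\le CT/(|V|+1)$, which imply the claim.

Since $N$ is at most two-to-one on $K_k$, (2.19) now yields

$$\mu\{z\in K_k:\ N(z)\in A_k\cap W(X)\}\le\inf_{\delta>0}\big(2\pi\delta^2+C\delta^{-2}\mu(X)\big)\le C\mu(X)^{1/2}. \tag{2.21}$$

For $z\in K_k$, let $v(z)$ be the number of visits to $K_k$ before the orbit leaves $A_k$. Lemma 2.7 with $Y=K_k$ gives $\int v\,d\mu\le C$. Hence $\mu\{v>L\}\le C/L$.

Suppose that $v(z)$ is finite and that the last of these visits, $z^*$, is not thrown. Then the first core point in the orbit of $N(z^*)$ lies in $B_k$ or in some $Z_j$ with $j<k$. Indeed, (2.13) excludes the cores with $j>k$. It also shows that a regular segment starting in $|y_k|\le\eta\tau/2$ cannot leave $A_k$ and later reach $Z_k$. Finally, a return to $K_k$ without leaving $A_k$ would contradict the choice of $z^*$.

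We can therefore define *good* core points by induction on $k$. All points of $B_k$ are good. A point $z\in K_k$ is good if $v(z)\le L$, the point $z^*$ is not thrown, and the first core point in the orbit of $N(z^*)$ is good.

Let $X_k$ be the set of points of $K_k$ that are not good. Let $Y$ be the union of the sets in (2.20) and (2.21), with $X=\bigcup_{j<k}X_j$. If $z\in X_k$ and $v(z)\le L$, then $z^*\in Y$. Lemma 2.7 gives

$$\mu(X_k)\le C(L^{-1}+\tau^{-2})+C\Big(\sum_{j<k}\mu(X_j)\Big)^{1/2}.$$

By induction, $\mu(X_k)\le C(L^{-1}+\tau^{-2})^{2^{1-k}}$.

Discard the set $W(\bigcup_kX_k)$ and the disc $|z|<\max(1/T,e^{-L})$. By (2.19), their area satisfies the required bound. Every other orbit from the unit disc reaches a trap after at most $dL$ visits to the sets $K_k$. By (2.13), each return to the same core takes at most $CT^2$ steps. The initial segment and the passages between different cores take at most $CT^2(L+\log(1/\sigma))$ steps in total. Lemma 2.3(a) completes the proof of (i).

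(ii) Let $Q_0\subset\Gamma_-$ be a disc of radius $\kappa/8$ with heights in $[-3\kappa/4,-\kappa/2]$. For large $R$ and $\tau$, Lemma 2.2(a) shows that $Q_0$ is attracted to $r_k$.

Follow a point of $Q_0$ backwards through regular preimages. By (2.6) and Rouché's theorem, these exist wherever $\omega$ is large. Since $s_k\ge0$, Lemma 2.4(c) shows that the backward orbit reaches $\Gamma_+$ at a height below $-\kappa/3$. It then follows a passing orbit with $y_+\le-\kappa/4$, and remains regular by the choice of $t$. By Lemma 2.2(c), it returns to $\Gamma_-$ with its height lowered by at least $\kappa/2$.

After boundedly many such revolutions the height is below any fixed $-M$. From then on (2.13) keeps it below $-M+C$, so the backward orbit continues until the height is below $-\tau/2$. By (2.12), this takes at least $c\sigma T^2$ steps.

By (2.14), each of the first $c\sigma T^2$ preimages of $Q_0$ has Euclidean area at least $c|r_k|^2/T^2$. They lie in the unit disc. Each point belongs to at most $C$ of them, because a regular segment visits $Q_0$ at most $C$ times. This proves (ii). □

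**REMARK 2.8.**

1. For fixed $F$ satisfying (2.1)–(2.3), the choice $L=T^2$ bounds the exceptional area by $O(T^{-2^{2-d}})$. We do not know the best exponent.
2. By (2.12), an orbit that starts at a fixed distance from all the circles $|z|=|r_k|$ needs at least a constant times $T^2$ steps to reach a core. So the factor $T^2$ in Theorem 2.1 cannot be reduced.
3. The two-step and three-step methods of [1] iterate $N^2$ and $N^3$. The area estimates of this section apply to them unchanged, with orders at least four and eight at simple zeros.

We now remove every restriction on the position of the zeros.

**THEOREM 2.9.** *Let $\beta_T=T^{-1/5}+iT^{-2/5}$ and $G_T(z)=(z-\beta_T)^{iT}$. Let $F\not\equiv0$ be holomorphic in $|z|<R_0\le\infty$ and have a zero there, and let $0<\rho_0<R_0$. Then there is $\gamma>0$ such that, as $T\to\infty$, method (1.2) with $G=G_T$ is well defined and converges to a zero of $F$ from every point of $|z|\le\rho_0$ outside a set of area $O(T^{-\gamma})$. The exponent and the implied constant depend on $F$ and $\rho_0$. The convergence is at least quadratic when the limit is a simple zero.*

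**Proof.** Choose a rational $\rho\in(\rho_0,R_0)$ such that $F$ has $d\ge1$ distinct zeros $a_1,\dots,a_d$ in $|z|<\rho$ and none on $|z|=\rho$. For a fixed integer $\Lambda$ and all large $T$, the function $F(\beta_T+\rho z)$ satisfies (2.1) and (2.2). This change of variable conjugates (1.3) to the iteration of $N$.

With $b=T^{-1/5}$ and $j\ne k$, we have

$$|a_j-\beta_T|^2-|a_k-\beta_T|^2=|a_j|^2-|a_k|^2-2b\operatorname{Re}(a_j-a_k)-2b^2\operatorname{Im}(a_j-a_k).$$

The right side is a nonzero polynomial in $b$ of degree at most two. For small $b$, its modulus is therefore at least a positive constant times $b^2$. Also $|a_k-\beta_T|\ge b$ for small $b$. So (2.3) holds for large $T$ with $\sigma=T^{-1/2}$, after the zeros are ordered. Theorem 2.1 with $L=T$ gives the result, with $\gamma=2^{1-d}$. □

The auxiliary functions in [1] are differentiable and do not vanish. The same conclusion can be reached within that class, although no longer explicitly.

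**THEOREM 2.10.** *There are polynomials $q_T$, $T=1,2,\dots$, independent of $F$, $R_0$ and $\rho_0$, such that Theorem 2.9 holds with $G_T=e^{q_T}$.*

**Proof.** Let $S_T=\beta_T+[0,\infty)$. By Runge's theorem, there are polynomials $P_{T,n}$ that converge to $iT/(z-\beta_T)$ locally uniformly off $S_T$ as $n\to\infty$.

For an integer $\Lambda\ge2$ and a rational $\rho>0$, let $\mathcal F_T(\Lambda,\rho)$ consist of the functions $F$ such that $F(\beta_T+\rho z)$ satisfies (2.1)–(2.3) with $\sigma=T^{-1/2}$, and whose corresponding zeros are at distance at least $T^{-1/2}$ from $S_T$. The associated data $(r_k,m_k,h)$ form a compact set for locally uniform convergence. For $T\ge T_0(\Lambda,\rho)$, Theorem 2.1 applies with $L=T$, and the traps miss $S_T$.

Fix such a $T$ and $F\in\mathcal F_T(\Lambda,\rho)$. The orbits given by Theorem 2.1 enter the interior of a trap within a bounded number of steps. The starting points of those that meet $S_T$ form a null set. Choose a compact subset of the remaining starting points, losing area at most $1/T$.

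By continuity, the orbits from this compact set still enter the traps when $H=P_{T,n}$ with $n$ large, and the contraction on the traps persists. Both statements hold for all data in a neighbourhood of those of $F$. By compactness, all sufficiently large $n$ work for the whole family.

Enumerate the pairs $(\Lambda,\rho)$. Choose $n(T)$ that works for each of the first $T$ pairs that satisfies $T\ge T_0(\Lambda,\rho)$, and let $q_T'=P_{T,n(T)}$.

Finally, a function $F$ as in Theorem 2.9 belongs to $\mathcal F_T(\Lambda,\rho)$ for one pair and all large $T$. This follows from the proof of that theorem and from the bound $|\operatorname{Im}(a_k-\beta_T)|\ge T^{-2/5}$, valid for large $T$. □

## 3 Examples

**EXAMPLE 3.1.** Let $F(z)=z-r$ with $r\ne0$, and let $\beta=0$. In the variable $u=1/(z-r)$, method (1.3) becomes

$$u\mapsto\Big(1+\frac1{iT}\Big)u+\frac r{iT}u^2 .$$

This map is affinely conjugate to $x\mapsto x^2+\frac14+\frac1{4T^2}$, whose critical orbit escapes. So every starting point outside a Cantor set of area zero converges to $r$. This is the classical parabolic implosion, and it corresponds to $s_1=0$ in Lemma 2.4.

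**EXAMPLE 3.2.** We return to $F(z)=(z-1)e^{-z}$. For $G(z)=e^{-\alpha z}$ with $\alpha\ne-1$, the substitution $w=(1+\alpha)(z-1)$ turns (1.2) into $w\mapsto w+w/(w-1)$. In the half-plane $\operatorname{Re}w>1$, every step increases $\operatorname{Re}w$, with or without a positive damping factor. The method therefore fails there.

For $F(z)=z-1$ the same holds with $w=\alpha(z-1)$. One of $|\alpha|$ and $|1+\alpha|$ is at least $\frac12$. Hence every $\alpha$ fails, for one of these two equations, on a fixed proportion of the disc $|z|\le4$.

With $G_T$, the exceptional area in that disc is $O(1/T)$ for both equations, by the proof of Theorem 2.9. The restriction to compact sets cannot be dropped. For $F(z)=(z-1)e^{-z}$, the iteration function in (1.3) is $z+1+O(T/|z|)$ near infinity, so a distant right half-plane escapes.

**EXAMPLE 3.3.** Let $H$ be holomorphic near a point $a$. Put $p(u)=u^3-2u+2$ and $F(z)=p((z-a)/\varepsilon)$. In the variable $u=(z-a)/\varepsilon$, method (1.2) is

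$$u\mapsto u-\frac{p(u)}{p'(u)+\varepsilon\,p(u)H(a+\varepsilon u)} .$$

For $\varepsilon=0$ this map has the superattracting cycle $0\leftrightarrow1$. An attracting cycle therefore persists for small $\varepsilon$. Thus every fixed meromorphic $H$ fails on an open set of starting points for some cubic. In particular, the family in Theorems 2.9 and 2.10 cannot be replaced by a single such $H$ with a null exceptional set.
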